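# Transformers beyond the EM Algorithm: Bayes-Optimal Multi-class Clustering under Arbitrary Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can imitate Lloyd's algorithm on mixtures with an unknown sub-Gaussian noise law, and so match its minimax error. We prove that they can do better, and we identify their exact limit. Suppose the centroids are separated by $C\sigma\sqrt{\log(1/\alpha)}$, where $\alpha$ bounds the cluster weights from below. Then a pretrained Transformer approaches the Bayes error of an oracle that knows the centroids, the weights and the noise law, even when every instance has a new noise law. Lloyd's algorithm and Gaussian EM can stay at the minimax error on instances whose Bayes error is zero. The separation is optimal up to the constant.

The core of the result is an identifiability theorem. At this separation, unlabeled data determine the whole mixture, in every dimension and without symmetry or smoothness of the noise. The proof gives an explicit correction of Lloyd's algorithm, which estimates the centroids at the rate available with labels and estimates the error of any classifier without labels.

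## 1 Introduction

A common explanation for the success of Transformers (Vaswani et al., 2017) on statistical tasks is that their layers carry out a classical algorithm. He, Chen, Cao, Fan and Liu (2025) developed this explanation for clustering. In their model each sample is one of $k$ centroids plus noise from an unknown $\sigma$-sub-Gaussian law. They approximate Lloyd's algorithm by a Transformer and conclude that pretraining reaches the minimax rate $\exp(-(1+o(1))\Delta^2/8\sigma^2)$, where $\Delta$ is the separation.

This leaves the comparison with EM at a tie. The minimax rate, however, describes only the worst noise law. Under another law the best decision boundary can have any shape, and the best error can be far smaller. Can a Transformer find that boundary from the unlabeled context alone, for a noise law it has never seen?

The main obstacle is statistical. The best boundary depends on the tails of the noise, and the tails lie where the clusters overlap. Estimating them from Lloyd's labels reproduces the very mistakes that should be corrected. It is not even clear that the data distribution determines the answer. We overcome this through two observations.

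1. *A residual attention step moves points outward.* Let a query $x$ attend by hardmax to the centroids, and let $\mu_j$ be the winner. Then $\|x+\mu_j-\mu_l\|^2\ge\|x\|^2+\Delta^2$ for every other centroid $\mu_l$.
2. *Outward motion inverts the mixture.* The noise density at $x$ is determined by the data density at $x+\mu_j$ and the noise density at the points $x+\mu_j-\mu_l$. Repeated substitution pushes every unknown term into the far tail, at a rate free of the dimension.

**Contributions.** Under the condition $\Delta\ge C\sigma\sqrt{\log(1/\alpha)}$ we prove the following.

1. The weights, centroids and noise law are identifiable. A corrected Lloyd's algorithm estimates the weights and centroids at the rate $\sqrt{kd/N}$ from $N$ samples in dimension $d$ (Theorem 3.1).
2. The error of a classifier can be estimated from unlabeled data, uniformly over a VC class (Theorem 3.2). A single procedure therefore attains the Bayes error on every instance (Corollary 3.3).
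3. Transformers of logarithmic depth and polynomial size implement these procedures (Theorem 3.5). Pretraining reaches the Bayes error for every distribution of instances, with no initialization and no auxiliary input (Theorem 3.6).
4. Lloyd's algorithm and Gaussian EM do not have this property (Proposition 2.4). If $C$ is replaced by a small constant, no method has it (Proposition 3.4).

### 1.1 Related Works

**Transformers as clustering algorithms.** Following the approach of Bai et al. (2023), He et al. (2025), Chen et al. (2025) and Park et al. (2026) construct Transformers that run EM or Lloyd's algorithm. Maulen-Soto et al. (2025) and Gabet et al. (2026) analyze attention on Gaussian mixtures. Eppert et al. (2026) study adaptation to the data distribution in in-context mean estimation.

**Clustering separated mixtures.** Lu and Zhou (2016) proved that Lloyd's algorithm is minimax optimal under a separation polynomial in $k$. Error exponents adapted to the noise are known for parametric families (Chen and Zhang, 2024; Dreveton et al., 2024). For Gaussian noise, Regev and Vijayaraghavan (2017) refine rough centroids at separation $C\sigma\sqrt{\log k}$ by correcting for the mass that leaks between cells. Our iteration shares that idea. The difference is that we must compute the leak without knowing the noise law.

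**Mixtures with an unknown noise law.** The closest identifiability results assume symmetric noise, mostly with two or three components on the line (Bordes et al., 2006; Hunter et al., 2007; Butucea and Vandekerkhove, 2014). Gassiat and Rousseau (2016) remove symmetry by using dependence between successive labels. Aragam et al. (2020) and Aragam and Yang (2023) obtain identifiability for separated components that are themselves Gaussian mixtures. To our knowledge, identifiability for all sub-Gaussian laws with independent labels was not known at any separation.

Alternating inversion series on the line appear in Bordes et al. (2006) and van Es (2011). Our series chooses its direction anew at each step, which is what removes the dependence on dimension. Its use of $\|x\|^2$ as a potential is in the spirit of the weighted inequalities of Trèves (1966). Unbiased substitutes for a supervised loss go back at least to Natarajan et al. (2013), and Steinhardt and Liang (2016) estimate risk without labels from three independent views.

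**Notations.** We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L^p}$ for moment norms. The positive constants $c,C,C_0,C_1$ are universal. Ties go to the smallest index. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Organizations.** Section 2 sets up the problem and the algorithm. Section 3 states the results and outlines the proofs. Section 4 works through an example, and Section 5 discusses what remains open. The appendices contain the complete proofs.

## 2 Connecting Transformers with the Bayes Rule

### 2.1 The Transformer Architecture

**Definition 2.1 (Transformer).** A layer maps $\mathbf H\in\mathbb R^{D\times N}$ to $\mathrm{FC}(\mathrm{Attn}(\mathbf H))$, where
$$\mathrm{Attn}(\mathbf H)=\mathbf H+\mathbf{VH}\,\mathrm{Softmax}\big((\mathbf{QH})^\top\mathbf{KH}\big),\qquad \mathrm{FC}(\mathbf H)=\mathbf H+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf H),$$
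and Softmax acts on columns. A Transformer $TF_\theta$ is a composition of layers followed by a linear readout of each column. When it outputs labels, a final Softmax turns each column into a probability vector on $[k]$. Its width is the larger of $D$ and the hidden dimension of the FC layers.

This is the Softmax architecture of He et al. with one head and normalized output. The $i$-th input column holds the sample $X_i$ and a constant $1$, padded with zeros.

### 2.2 The Learning Problem and EM

#### 2.2.1 Clustering with an Unknown Noise Law

An instance is a triple $\vartheta=(w^*,\mu^*,F)$. It generates i.i.d. samples
$$X_i=\mu^*_{z_i}+\omega_i\in\mathbb R^d,\qquad i\in[N],$$
where $z_i\in[k]$ has law $w^*$ and $\omega_i\sim F$ is independent of $z_i$. For $k\ge2$, the space $\Theta$ consists of all instances with
$$\min_j w_j^*\ge\alpha,\qquad \min_{j\ne l}\|\mu^*_j-\mu^*_l\|\ge\Delta,\qquad \mathbb E e^{\langle a,\omega\rangle}\le e^{\sigma^2\|a\|^2/2}\quad\text{for all }a.$$
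This is the parameter space of He et al., with random labels. The procedures below may use $k,\alpha,\Delta,\sigma$. Except in Proposition 3.4, we make one assumption.

**Assumption 2.2.** $\Delta^2\ge C_0\sigma^2\log(1/\alpha)$ for a sufficiently large universal constant $C_0$.

For a matrix $A\in[0,1]^{k\times N}$ whose columns sum to one, the loss is
$$L(A,z)=\min_{\pi}\frac1N\sum_{i=1}^N\big(1-A_{\pi(z_i),i}\big),$$
where $\pi$ ranges over permutations of $[k]$. This is half the entrywise $\ell_1$ loss of He et al. A classifier $h:\mathbb R^d\to[k]$ has error $R(h)=\mathbb P(h(X)\ne z)$. The *Bayes error* of the instance is $R^*(\vartheta)=\inf_hR(h)$.

**Lemma 2.3 (Lower Bound).** Every clustering method satisfies $\mathbb E_\vartheta L\ge R^*(\vartheta)-\sqrt{k\log k/N}$ on every instance, even if it knows $\vartheta$.

#### 2.2.2 The EM (Lloyd's) Algorithm

Lloyd's algorithm labels a point by its nearest centroid. Gaussian EM, with any covariance model, labels it by the largest of $k$ quadratic functions. We call both *quadratic rules*.

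**Proposition 2.4 (The Error Floor of EM).** Take any admissible weights and centroids with $\|\mu_1^*-\mu_2^*\|=\Delta$. There is a noise law for which $\vartheta\in\Theta$ and $R^*(\vartheta)=0$, while every data-dependent quadratic rule satisfies
$$\liminf_{N\to\infty}L\ \ge\ c\,\alpha\,\frac{\sigma^2}{\Delta^2}\exp\Big(-\frac{\Delta^2}{8\sigma^2}\Big)\quad\text{almost surely.}$$

**Remark 1.** The bound holds for every initialization and every number of iterations. It also applies to a Transformer that reproduces the labels of Lloyd's algorithm.

#### 2.2.3 The Corrected Algorithm

Fix a candidate $G=(w,\mu)$ with positive weights and distinct centroids. Define
$$\hat z(y)=\arg\min_j\|y-\mu_j\|,\qquad J(x)=\arg\max_j\langle x,\mu_j\rangle .$$
The first is Lloyd's assignment. The second is hardmax attention with query $x$.

A *path* of length $|\gamma|=r\ge0$ is a sequence $\gamma=((j_1,l_1),\dots,(j_r,l_r))$ of pairs in $[k]^2$ with $j_t\ne l_t$. Put
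$$s_\gamma=\sum_t(\mu_{j_t}-\mu_{l_t}),\qquad q_\gamma=\sum_t\|\mu_{j_t}-\mu_{l_t}\|^2,\qquad c_\gamma=\prod_t\frac{w_{l_t}}{w_{j_t}} .$$
Started at $x_0$, the path visits the points $x_t=x_{t-1}+\mu_{j_t}-\mu_{l_t}$. Let $E_\gamma$ be the set of endpoints $x_r$ of those runs in which $J(x_{t-1})=j_t$ for all $t$. The empty path has $E_\emptyset=\mathbb R^d$.

For a function $\psi$ on $\mathbb R^d$, define
$$T\psi(y)=\sum_{j=1}^k\frac{\mathbb 1\{J(y-\mu_j)=j\}}{w_j}\sum_\gamma(-1)^{|\gamma|}c_\gamma\,\mathbb 1_{E_\gamma}(y-\mu_j)\,\psi(y-\mu_j-s_\gamma).\tag{1}$$
Lemma A.1 shows that this sum is finite at every $y$.

**Definition 2.5 (Surrogate).** Let $\varphi(y,a)$ be a function of a point and a label. Its surrogate is the function of the point alone given by
$$\widetilde\varphi(y)=\varphi(y,\hat z(y))+T\psi_\varphi(y),$$
where
$$\psi_\varphi(x)=\sum_{a=1}^kw_a\big[\varphi(\mu_a+x,a)-\varphi(\mu_a+x,\hat z(\mu_a+x))\big].$$

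The first term of $\widetilde\varphi$ uses Lloyd's label. The function $\psi_\varphi$ records the resulting mistake when the noise equals $x$. We apply the definition to
$$\chi_j(y,a)=\mathbb 1\{a=j\},\qquad \varphi_j(y,a)=\mathbb 1\{a=j\}(y-\mu_j).$$

> **Algorithm 1: Corrected Lloyd's Algorithm**
>
> **Input:** $N$ samples, initial centroids and a number of iterations $\tau$.
>
> 1. Set $Y_i=X_i+\sigma\zeta_i$ with independent standard Gaussian vectors $\zeta_i$. Form disjoint batches $t=0,\dots,\tau$ of sizes $N_t=\lfloor 2^{t-\tau-1}N\rfloor$.
> 2. Assign batch $0$ to the nearest initial centroids. Let $(w,\mu)$ be the frequencies and means of the resulting groups.
> 3. For $t=1,\dots,\tau$, form the surrogates for the current $(w,\mu)$. With $\widehat{\mathbb E}_t$ the average over batch $t$, update
> $$w_j^+=\widehat{\mathbb E}_t\,\widetilde\chi_j(Y),\qquad \mu_j^+=\mu_j+\widehat{\mathbb E}_t\,\widetilde\varphi_j(Y)/w_j^+ .$$
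>
> **Return:** the final pair $\widehat G$.

Dropping the terms $T\psi_\varphi$ turns step 3 into Lloyd's update.

### 2.3 Pretraining with Supervised Learning

Let $\Pi$ be any Borel probability measure on $\Theta$, where noise laws carry the weak topology. Draw $n$ independent instances from $\Pi$, and from each draw a labeled sample $(\mathbf X^{(m)},z^{(m)})$ of size $N$. The noise law may change with every instance. Like He et al., we study the empirical risk minimizer
$$\hat\theta\in\arg\min_\theta\sum_{m=1}^nL\big(TF_\theta(\mathbf X^{(m)}),z^{(m)}\big).\tag{2}$$

## 3 Theoretical Results

### 3.1 The Estimation Bounds

We call $(m_1,\dots,m_k)$ a *warm start* if, after renumbering the true clusters, $\|m_j-\mu_j^*\|\le\Delta/8$ for all $j$. With that numbering, put
$$\mathrm{err}(G)^2=\sum_{j=1}^kw_j^*\Big[\frac{\|\mu_j-\mu^*_j\|^2}{\sigma^2}+\Big(\frac{w_j}{w_j^*}-1\Big)^2\Big].$$

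**Theorem 3.1 (Identifiability at the Parametric Rate).** Let $\vartheta\in\Theta$, $\delta\in(0,1)$ and $\eta=C_1\sqrt{kd/(N\delta)}$.

(a) Suppose $\eta\le\sqrt\alpha/2$, and let $\tau$ be the largest integer with $2^\tau\eta\le\sqrt\alpha/2$. From any warm start independent of its input, Algorithm 1 satisfies $\mathrm{err}(\widehat G)\le\eta$ with probability at least $1-\delta$.

(b) A warm start can be found with probability at least $1-\delta$ from $C\alpha^{-4}\big(kd\log k+\log(1/\delta)\big)$ unlabeled samples.

(c) If two instances in $\Theta$ give the same law of $X$, they have the same noise law, and the same weights and centroids up to renumbering.

**Remark 2.** The order $\sqrt{kd/N}$ is optimal even for Gaussian noise with observed labels. There is no bias term and no dependence on the diameter of the centroids. The correction is also cheap. The paths contributing to (1) form a tree when read backwards, and Lemma A.2 bounds its expected size by a constant. Each sample therefore costs $\mathrm{poly}(k)\,d$ operations in expectation.

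We turn to classification. For a classifier $h$, let $\ell_h(y,a)=\mathbb 1\{h(y)\ne a\}$. Form its surrogate with $\widehat G$, take $N$ fresh unlabeled samples, and put
$$\widehat R(h)=\frac1N\sum_{i=1}^N\widetilde\ell_h(X_i).$$
Let $F_u$ be the translate of $F$ by $u$, and define $\Omega_F(t)=\sup_{\|u\|\le t}H(F_u,F)$.

**Theorem 3.2 (Risk Estimation without Labels).** Let $\mathcal C$ be a pointwise measurable class of classifiers such that $\{\ell_h:h\in\mathcal C\}$ has VC dimension at most $v$, where $v\ge1$. Conditionally on any $\widehat G$ with $\mathrm{err}(\widehat G)\le\eta\le\sqrt\alpha/2$,
$$\mathbb E\sup_{h\in\mathcal C}|\widehat R(h)-R(h)|\le C\sqrt{\frac vN}+e^{-c\Delta^2/\sigma^2}\Big[\eta+\Omega_F\Big(\frac{\sigma\eta}{\sqrt\alpha}\Big)\Big].$$
The expected error of a minimizer of $\widehat R$ exceeds $\inf_{\mathcal C}R$ by at most twice this bound.

**Remark 3.** The first term is the usual VC bound for labeled data. If $F$ has finite Fisher information, then $\Omega_F(t)=O(t)$ and the whole bound has order $N^{-1/2}$. Consistency needs no smoothness at all.

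**Corollary 3.3 (Universal Bayes Consistency).** There is a randomized clustering method such that $\mathbb E_\vartheta L\to R^*(\vartheta)$ as $N\to\infty$, for every $\vartheta\in\Theta$.

**Proposition 3.4 (The Separation Is Necessary).** Let $k$ be sufficiently large, $d\ge k-1$, $\alpha=1/k$ and $\Delta^2\le4\sigma^2\log(k/2)$. Then $\Theta$ contains two instances with the same law of $X$, both with Bayes error zero. Every method has $\limsup_N\mathbb EL\ge\frac12(1-\frac1k)$ on one of them.

### 3.2 The Approximation Bound

In the next theorem, each input column also contains the Gaussian vector $\zeta_i$ and indicators of the batch of sample $i$. Neither depends on the data.

**Theorem 3.5.** Normalize $\sigma=1$. There are Transformers with one head, $O(\log N)$ layers, and width and weights bounded by $N^{O(1)}$ that achieve the following.

(a) Under the conditions of Theorem 3.1(a), suppose that $\max_j\|\mu^*_j\|\le N$ and that every column contains the warm start. The output $\widehat G$ satisfies $\mathrm{err}(\widehat G)\le\eta$ with probability at least $1-2\delta$.

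(b) Fix $d,k,\alpha,\Delta$ and $\kappa>0$. With no warm start,
$$\mathbb E_\vartheta L(TF_\theta,z)-R^*(\vartheta)=O\big(N^{-1/(d+2)}(\log N)^{d/4}\big),$$
uniformly over all $\vartheta\in\Theta$ with $\max_j\|\mu_j^*\|\le\kappa$ and $\Omega_F(t)\le\kappa t$ for all $t$.

**Remark 4.** The exponents in (a) are universal, so the network has polynomial size in every dimension. The rate in (b) depends on $d$ because the target is a nonparametric decision boundary.

### 3.3 The Generalization Bound

**Theorem 3.6 (Pretraining Attains the Bayes Error).** For every $\Pi$ and $\varepsilon>0$ there are $D,K,N_0$ such that the following holds for each $N\ge N_0$. Let $\hat\theta$ solve (2) over two-layer Transformers of width $D$ with weights bounded by $K$. Almost surely, for all sufficiently large $n$,
$$\int\Big|\,\mathbb E_\vartheta L\big(TF_{\hat\theta}(\mathbf X),z\big)-R^*(\vartheta)\Big|\,d\Pi(\vartheta)\le\varepsilon .$$

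**Remark 5.** The input consists of the raw samples, and the network size does not grow with $N$. Lemma 2.3 shows that this limit cannot be improved, and Proposition 2.4 shows that EM does not reach it. By Proposition 3.4, the conclusion fails without a separation of the assumed order.

### 3.4 The Proof Ideas

**The Inversion Step.** Suppose the noise and the data have densities $f$ and $p$, and that $G$ is the truth. Solving $p(\mu_j+x)=\sum_lw_lf(x+\mu_j-\mu_l)$ for one term gives
$$f(x)=\frac{p(\mu_j+x)}{w_j}-\sum_{l\ne j}\frac{w_l}{w_j}f(x+\mu_j-\mu_l).$$
We take $j=J(x)$ and substitute the formula into itself. The operator $T$ is the adjoint of the resulting series.

After $r$ steps the squared norm has grown by at least $r\Delta^2$. In high dimension this is small compared with $\|\omega\|^2$. But for a fixed path, the growth confines the endpoint to a *half-space* of probability $e^{-cr\Delta^2/\sigma^2}$. The number of paths and their coefficients are only $\alpha^{-O(r)}$, so Assumption 2.2 gives geometric convergence.

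**The Contraction Step.** The true weights and centroids are unknown, so the surrogate is formed with an estimate. The surrogate is exactly unbiased at the truth, and it is exponentially close to the labeled statistic in $L^2$. Its bias at a nearby candidate is therefore the *product* of an exponentially small number and the current error. This replaces the error floor of Lloyd's update by a contraction. The added Gaussian noise provides the required smoothness for every $F$.

## 4 An Example

Take $d=1$, $k=2$, equal weights, $\mu_1=0$ and $\mu_2=\Delta$. The inversion becomes
$$f(x)=\begin{cases}2\sum_{r\ge0}(-1)^rp\big(x+(r+1)\Delta\big),&x>0,\\[2pt]2\sum_{r\ge0}(-1)^rp(x-r\Delta),&x\le0.\end{cases}$$
The Bayes rule assigns $y$ to the first cluster when $f(y)>f(y-\Delta)$. For $0<y<\Delta$, this condition reads
$$\sum_{r\ge1}(-1)^{r-1}\big[p(y+r\Delta)-p(y-r\Delta)\big]>0 .$$
The correct label of a point between the clusters is thus read off from the data beyond them. Lloyd's algorithm discards this information.

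## 5 Discussions

**Limitations.** (1) Theorem 3.6 concerns the empirical risk minimizer and gives no rate. (2) The warm start in Theorem 3.1(b) uses exhaustive search. Spectral methods suffice at larger separation (Lu and Zhou, 2016), while statistical query lower bounds suggest that no efficient method exists at ours (Diakonikolas et al., 2023). (3) The gain over EM appears only when the context is long enough to contain points that EM misclassifies. (4) The proofs need all clusters to share one noise law.

**Future Works.** We leave open the best constant $C_0$, the threshold for log-concave noise, and whether gradient descent finds the correction.

## A Theoretical Background

We rescale so that $\sigma=1$. The symbol $\rho$ denotes $e^{-c\Delta^2}$, where the universal constant $c$ may decrease between occurrences. Since $k\le1/\alpha$, Assumption 2.2 lets $\rho$ absorb constants and fixed powers of $k$, $1/\alpha$ and $\Delta$.

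We use one standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Let $P_N$ be the empirical law of $N$ samples from $P$. If $\mathcal S$ is a pointwise measurable class of sets of VC dimension at most $v$, where $v\ge1$, then
$$\mathbb E\sup_{S\in\mathcal S}|(P_N-P)(g\mathbb 1_S)|\le C\|g\|_{L^2(P)}\sqrt{v/N}.\tag{3}$$

**Lemma A.1 (Exact Inversion).** For every path $\gamma$ and every $x\in E_\gamma$,
$$\|x\|^2\ge\|x-s_\gamma\|^2+q_\gamma.\tag{4}$$
The sum (1) is finite, and for every $x$,
$$\sum_lw_l\,T\psi(\mu_l+x)=\psi(x),\qquad\sum_lw_l\,\widetilde\varphi(\mu_l+x)=\sum_lw_l\,\varphi(\mu_l+x,l).\tag{5}$$

*Proof.* Since $J(x_{t-1})=j_t$, we have $\langle x_{t-1},\mu_{j_t}-\mu_{l_t}\rangle\ge0$. Hence $\|x_t\|^2\ge\|x_{t-1}\|^2+\|\mu_{j_t}-\mu_{l_t}\|^2$. Summing over $t$ gives (4). In particular, only finitely many paths end at a given point.

Now evaluate (1) at $y=\mu_l+x$. The terms with $j=l$ require $J(x)=l$ and run over the paths ending at $x$.

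A term with $j\ne l$ involves a path ending at $x+\mu_l-\mu_j$, where $J$ equals $j$. Append the step $(j,l)$ to this path. This multiplies its signed coefficient by $-w_l/w_j$. It also produces, exactly once, every nonempty path that ends at $x$ and has last index $l$. Thus
$$T\psi(\mu_l+x)=\frac1{w_l}\sum_\gamma(-1)^{|\gamma|}c_\gamma\mathbb 1_{E_\gamma}(x)\psi(x-s_\gamma)\Big[\mathbb 1\{J(x)=l\}-\mathbb 1\{\gamma\ne\emptyset,\ l_{|\gamma|}=l\}\Big].\tag{6}$$
Summed over $l$, the bracket equals $\mathbb 1\{\gamma=\emptyset\}$. This proves the first identity in (5). Taking $\psi=\psi_\varphi$ gives the second. ∎

Call a random vector $\omega$ *tame* if $\mathbb Ee^{\langle a,\omega\rangle}\le2e^{2\|a\|^2}$ for all $a$. A $\sqrt2$-sub-Gaussian vector shifted by a vector of norm at most one is tame, because $\|a\|\le\frac14+\|a\|^2$.

For $a\ne b$, let $e_{ab}$ be the unit vector along $\mu_b-\mu_a$. Define
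$$B=\Big\{x:\max_{a\ne b}\langle x,e_{ab}\rangle\ge\Delta/4\Big\},\qquad \xi_l(x)=\widetilde\varphi(\mu_l+x)-\varphi(\mu_l+x,l).$$
Call $\varphi$ *admissible* if $|\varphi|\le1$, or if $\varphi=\langle u,\varphi_j\rangle$ for a unit vector $u$.

**Lemma A.2 (Size of the Correction).** Let $G$ have weights at least $\alpha/2$ summing to one, and separation at least $\Delta/2$. Let $\omega$ be tame. Then $\mathbb P(\omega\in B)\le\rho$, and for every $r\ge1$,
$$\sum_{|\gamma|=r}(2/\alpha)^r(1+q_\gamma)\,\mathbb P(\omega\in E_\gamma)^{1/4}\le\rho^r.\tag{7}$$
For every admissible $\varphi$ and every $l$, we have $\|\xi_l(\omega)\|_{L^2}\le\rho$.

*Proof.* Chernoff's bound gives $\mathbb P(\omega\in B)\le2k^2e^{-\Delta^2/128}$. By (4), the set $E_\gamma$ lies in the half-space $2\langle x,s_\gamma\rangle\ge\|s_\gamma\|^2+q_\gamma$. Chernoff's bound with $a=s_\gamma/4$ then gives
$$\mathbb P(\omega\in E_\gamma)\le2e^{-q_\gamma/8}.$$
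There are at most $k^{2r}$ paths of length $r$, and each has $q_\gamma\ge r\Delta^2/4$. This proves (7).

By Minkowski's inequality, the function
$$\Lambda(x)=\mathbb 1_B(x)+\sum_{\gamma\ne\emptyset}(2/\alpha)^{|\gamma|}(1+q_\gamma)\mathbb 1_{E_\gamma}(x)$$
satisfies $\|\Lambda(\omega)\|_{L^4}\le\rho$. Put
$$M(x)=1+|\langle u,x\rangle|+\max_{a\ne b}|\langle x,e_{ab}\rangle|,$$
with $u=0$ when $|\varphi|\le1$. Then $\|M(\omega)\|_{L^4}\le Ck$.

If $\hat z(\mu_a+x)=b\ne a$, then $\langle x,e_{ab}\rangle\ge\|\mu_a-\mu_b\|/2$. In that case $x\in B$ and $\|\mu_a-\mu_b\|\le2M(x)$. So for both kinds of admissible $\varphi$,
$$|\varphi(\mu_a+x,a)-\varphi(\mu_a+x,\hat z(\mu_a+x))|\le3M(x)\mathbb 1_B(x).$$
The same bound holds for $|\psi_\varphi(x)|$.

Every step has length at least one, so $\|s_\gamma\|\le q_\gamma$ and $M(x-s_\gamma)\le2(1+q_\gamma)M(x)$. Also $c_\gamma\le(2/\alpha)^{|\gamma|}$. Formula (6) now gives $|\xi_l|\le C\alpha^{-1}M\Lambda$, and Hölder's inequality finishes the proof. ∎

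**Lemma A.3 (Bias of the Surrogate).** Let $Y=\mu_z^*+\omega$, where $z\sim w^*$ and the independent vector $\omega$ has a $\sqrt2$-sub-Gaussian law $F'$. If $\mathrm{err}(G)\le\sqrt\alpha/2$ and $\varphi$ is admissible, then
$$\|\widetilde\varphi(Y)-\varphi(Y,z)\|_{L^2}\le\rho$$
and
$$|\mathbb E\widetilde\varphi(Y)-\mathbb E\varphi(Y,z)|\le\rho\Big[\mathrm{err}(G)+\Omega_{F'}\big(\mathrm{err}(G)/\sqrt\alpha\big)\Big].$$

*Proof.* Put $u_l=\mu_l^*-\mu_l$. The hypothesis gives
$$\|u_l\|\le\mathrm{err}(G)/\sqrt\alpha\le\tfrac12,\qquad w_l\ge\alpha/2,\qquad \sum_l|w_l-w_l^*|\le\mathrm{err}(G).$$
So Lemma A.2 applies to $\omega$ and to $u_l+\omega$. The first claim follows because $\widetilde\varphi(Y)-\varphi(Y,z)=\xi_z(u_z+\omega)$.

By (5), $\sum_lw_l\xi_l\equiv0$. The bias therefore equals
$$\sum_l(w_l^*-w_l)\int\xi_l\,dF'+\sum_lw_l^*\int\xi_l\,d(F'_{u_l}-F').$$
The first sum is at most $\rho\,\mathrm{err}(G)$ in absolute value. For the second, use the Cauchy–Schwarz bound
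$$\Big|\int\xi\,d(P-Q)\Big|\le H(P,Q)\big(\|\xi\|_{L^2(P)}+\|\xi\|_{L^2(Q)}\big).\qquad∎$$

## B Omitted Proofs

### B.1 Proof of Theorem 3.1

**1. One corrected iteration.** The samples $Y_i$ have the $\sqrt2$-sub-Gaussian noise law $F'=F*\mathcal N(0,I)$. Convolution does not increase Hellinger distance, so $\Omega_{F'}(t)\le\Omega_{\mathcal N(0,I)}(t)\le t/2$.

Condition on the earlier batches, and suppose $\mathrm{err}(G)\le\sqrt\alpha/2$. The new weights sum to one, since the surrogate of the constant $1$ is $1$. Put
$$Z_j=\big(w_j^+-w_j^*,\ w_j^+(\mu_j^+-\mu_j^*)\big),\qquad Z^2=\sum_j\|Z_j\|^2/w_j^*.$$
The vector $Z_j$ is the batch average of
$$\big(\widetilde\chi_j-w_j^*,\ \widetilde\varphi_j+(\mu_j-\mu_j^*)\widetilde\chi_j\big)(Y).$$
With true labels in place of surrogates, this vector would be
$$\big(\mathbb 1\{z=j\}-w_j^*,\ \mathbb 1\{z=j\}(Y-\mu_j^*)\big),$$
which is centered and has second moment at most $3dw_j^*$.

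Apply Lemma A.3 in each direction. The difference between the two vectors has mean of norm at most $\rho\,\mathrm{err}(G)$, and second moment at most $\rho d$. By Chebyshev's inequality, with probability at least $1-\delta_t$,
$$2Z\le\tfrac14\mathrm{err}(G)+C\sqrt{kd/(N_t\delta_t)}.\tag{8}$$
If the right side is at most $\sqrt\alpha/2$, then $w_j^+\ge\frac34w_j^*$ for all $j$, and hence $\mathrm{err}(G^+)\le2Z$.

**2. The initial Lloyd step.** Suppose a sample of cluster $l$ is assigned to $m_j$ with $j\ne l$, and put $b=\|\mu_j^*-\mu_l^*\|\ge\Delta$. Its noise has component at least $3b/8-b/8=b/4$ along $m_j-m_l$. This has probability at most $e^{-b^2/64}$.

On this event, the sample's contribution to each of $Z_j$ and $Z_l$ changes by at most $1+b+|\langle u,Y-\mu_l^*\rangle|$ in a given unit direction, where $u$ is the $\mathbb R^d$ part of that direction. By Hölder's inequality, the total change has $L^2$ norm at most $\rho$ in every direction. So (8) holds for $t=0$ with $\rho$ in place of $\frac14\mathrm{err}(G)$.

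**3. Induction.** Take $\delta_t=2^{t-\tau-1}\delta$, so that $\sum_t\delta_t\le\delta$. For $C_1$ large, the last term of (8) is at most $2^{\tau-t-1}\eta$. We claim that the error after batch $t$ is at most $2^{\tau-t}\eta$.

For $t=0$ this holds because maximality of $\tau$ gives $2^{\tau-1}\eta>\sqrt\alpha/8\ge\rho$. The inductive step is
$$\tfrac14\,2^{\tau-t+1}\eta+2^{\tau-t-1}\eta=2^{\tau-t}\eta\le\sqrt\alpha/2 .$$
Taking $t=\tau$ proves (a).

**4. The warm start.** We use a tail test of the kind used in list-decodable mean estimation (Diakonikolas et al., 2018). Fix a finite $\frac12$-net $\mathcal U$ of the unit sphere. For distinct points $m_1,\dots,m_k$ with Voronoi cells $V_1,\dots,V_k$, define
$$S(m)=\max_{l\in[k],\,e\in\mathcal U}P_N\big(V_l\cap\{x:\langle x-m_l,e\rangle>\Delta/16\}\big).$$
These sets are intersections of $k$ half-spaces, a class of VC dimension $O(kd\log k)$ (Blumer et al., 1989). By (3) and the bounded differences inequality, all their empirical probabilities are accurate to $\alpha^2/8$ with probability at least $1-\delta$. We work on this event.

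If $\|m_j-\mu_j^*\|\le1$ for all $j$, each population probability is at most $\rho$. Hence $S(m)\le\alpha^2/4$.

Conversely, suppose $S(m)\le\alpha^2/4$. For each $j$, choose $l$ with $\mathbb P(z=j,X\in V_l)\ge\alpha/k\ge\alpha^2$. If $\|\mu_j^*-m_l\|>\Delta/8$, some $e\in\mathcal U$ has $\langle\mu_j^*-m_l,e\rangle\ge3\Delta/32$. The corresponding set then has probability at least
$$\alpha^2-e^{-\Delta^2/2048}>3\alpha^2/8,$$
which contradicts $S(m)\le\alpha^2/4$. So every $\mu_j^*$ is within $\Delta/8$ of some $m_l$, and separation makes the matching bijective. Returning the first rational tuple with $S(m)\le\alpha^2/4$ in a fixed enumeration proves (b).

**5. Identifiability.** By (a) and (b), one estimator is consistent for the weights and centroids at every instance. Its law depends only on the law of $X$, so two instances with the same data law share these parameters.

Form $T$ with the common parameters. For bounded $\psi$, the function $T\psi$ is integrable by (6) and (7), and (5) gives $\int\psi\,dF=\mathbb E\,T\psi(X)$. This determines $F$ and proves (c). ∎

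### B.2 Proof of Theorem 3.2

Lemma A.3 bounds $|\mathbb E\widehat R(h)-R(h)|$ by the second term of the theorem, uniformly in $h$. It remains to bound the fluctuations.

Composing $\{\ell_h\}$ with a fixed map does not increase its VC dimension. By (3), the term $\ell_h(y,\hat z(y))$ therefore contributes at most $C\sqrt{v/N}$.

Since $\psi_{\ell_h}$ vanishes off $B$, the remaining part of $\widetilde\ell_h(y)$ is
$$\sum_{j,\gamma,a}(-1)^{|\gamma|}w_a\,g_{j,\gamma}(y)\big[\ell_h(y',a)-\ell_h(y',\hat z(y'))\big],\qquad y'=y-\mu_j-s_\gamma+\mu_a,$$
where
$$g_{j,\gamma}(y)=\frac{c_\gamma}{w_j}\mathbb 1\{J(y-\mu_j)=j\}\,\mathbb 1_{E_\gamma}(y-\mu_j)\,\mathbb 1_B(y-\mu_j-s_\gamma).$$
Applying (3) term by term bounds its contribution by $C\sqrt{v/N}\sum_{j,\gamma}\|g_{j,\gamma}(X)\|_{L^2}$.

As in the derivation of (6),
$$g_{j,\gamma}(\mu_l+x)\le w_l^{-1}c_{\bar\gamma}\mathbb 1_{E_{\bar\gamma}}(x)\mathbb 1_B(x-s_{\bar\gamma}),$$
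where $\bar\gamma=\gamma$ if $j=l$, and $\bar\gamma$ is $\gamma$ followed by $(j,l)$ otherwise. For fixed $l$, each $\bar\gamma$ arises at most twice. Given $z=l$, the vector $X-\mu_l$ is tame. Lemma A.2 then gives $\sum_{j,\gamma}\|g_{j,\gamma}(X)\|_{L^2}\le\rho$.

Finally, a minimizer $\hat h$ satisfies $R(\hat h)-\inf_{\mathcal C}R\le2\sup_{\mathcal C}|\widehat R-R|$. ∎

### B.3 Proof of Corollary 3.3

Let $m=\lfloor\sqrt N\rfloor$ and $s=m^{-1/8}$. Add independent $\mathcal N(0,s^2I)$ noise to every sample. The new noise law is $\sqrt2$-sub-Gaussian and has $\Omega(t)\le t/(2s)$. After doubling $C_0$, both preceding theorems apply to it.

Use three groups of $m$ samples for the warm start, for Algorithm 1, and for minimizing $\widehat R$. Take $\delta=m^{-1/2}$, so that $\eta=O(m^{-1/4})=o(s)$. Let $\mathcal C_m$ consist of the classifiers that are constant on the cells of some axis-parallel grid with at most $\log m$ cuts per axis. Its VC dimension is $o(m)$. Label all smoothed samples with the resulting classifier.

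The three groups form a vanishing fraction of the data. Writing $R_s$ for the error under the smoothed law, Theorem 3.2 gives
$$\mathbb EL\le\inf_{h\in\mathcal C_m}R_s(h)+o(1).$$
For any $\varepsilon>0$, there is a grid classifier $h$ with $R(h)\le R^*+\varepsilon$ whose cuts have probability zero. Dominated convergence gives $R_s(h)\to R(h)$. Hence $\limsup\mathbb EL\le R^*$, and Lemma 2.3 gives the reverse inequality. ∎

### B.4 Proof of Theorem 3.5

FC layers can evaluate a ReLU network on every column, with the constant row supplying biases and unused rows holding the results. A head with $\mathbf Q=\mathbf K=0$ writes an average over all columns into every column, and $\mathbf V=0$ skips attention. It is therefore enough to express each step through columnwise computations and averages.

**Part (a).** Let $r_0=\lceil3\log N/\log(2/\alpha)\rceil$. By (7), with probability $1-O(N^{-2})$, no path longer than $r_0$ contributes in a given iteration. Since $1/\alpha\le N$, the number of remaining paths and their coefficients are $N^{O(1)}$.

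Write each $c_\gamma$ as the exponential of a sum of logarithms. An iteration is then a circuit of constant depth and size $N^{O(1)}$. Its gates are of three kinds.

- *Linear combinations and conjunctions.* These are exact in a ReLU network.
- *Products, reciprocals, logarithms and exponentials.* Products reduce to squares. Reciprocals and logarithms have arguments at least $\alpha/2$, and exponentials have arguments of size $O(\log N)$. On the event $\max_i\|Y_i\|\le N^2$, each of these univariate functions is $N^{O(1)}$-Lipschitz on an interval of length $N^{O(1)}$. Piecewise linear interpolation approximates it to any inverse polynomial accuracy with polynomial size.
- *Comparisons.* Each tests $Y_i$ against a hyperplane determined by earlier batches, with a normal of length at least one. Because of $\zeta_i$, a slab of width $b$ around it has probability at most $b$. Ramps of sufficiently large polynomial slope therefore evaluate all comparisons exactly, with probability $1-O(N^{-2})$.

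We clip each column's contribution and multiply it by its batch indicator. Both operations are exact with ReLU units, so an iterate never depends on later batches. We define the last weight by subtraction, so that the weights sum to one.

Each update is thus computed with additive error at most $1/N$ in $\mathrm{err}$, which the constant in (8) absorbs. The proof of Theorem 3.1(a) applies to the computed iterates. There are $\tau+1=O(\log N)$ steps, and the extra failure probability is at most $\delta$ because $\delta\ge C_1^2/N$.

**Part (b).** Here constants may depend on the fixed parameters. The hypothesis implies that $F$ has a density with $\|f(\cdot-u)-f\|_1\le2\kappa\|u\|$. In particular, slabs of width $b$ have probability $O(b)$, so comparisons on $X_i$ can be treated as above.

Use $\lceil\sqrt N\rceil$ samples for the warm start. The centroids are bounded, so it suffices to test a fixed finite list of tuples in step 4 of B.1. The tests compare integer counts with a fixed threshold, and take constant depth.

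Split the other samples into two halves. Each half trains a classifier that labels the other. Within a half, use one part for Algorithm 1 with $\delta=N^{-1/3}$, so that $\eta=O(N^{-1/3})$. Use the other part for $\widehat R$. The common warm start aligns the two numberings.

Partition a box of radius $O(\sqrt{\log N})$ and probability at least $1-1/N$ into cubes of side $b=N^{-1/(d+2)}$. Treat its complement as one more cell. Let $\mathcal C$ be the classifiers that are constant on cells, so that $v=O(b^{-d}(\log N)^{d/2})$.

Averaging each class density over the cubes changes it by $O(b)$ in $L^1$. Hence $\inf_{\mathcal C}R\le R^*+O(b)$. Theorem 3.2 now bounds the excess error of the minimizer of $\widehat R$ by
$$O\big(b+\sqrt{v/N}+N^{-1/3}\big),$$
which is the stated rate.

Finally, $\widehat R(h)=\sum_{\text{cells }I}S(I,h(I))$, where $S(I,j)$ is the average of the surrogate of $\mathbb 1\{y\in I,\ a\ne j\}$. The network computes these scores as in (a). For a sample in cell $I$, it outputs $\mathrm{Softmax}(-N^3S(I,\cdot))$. This is a mixture of members of $\mathcal C$ whose average $\widehat R$ is within $O(1/N)$ of the minimum, so the same bound applies. ∎

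### B.5 Proof of Theorem 3.6

The construction pools columnwise features, as in Zaheer et al. (2017). Number the centroids of each instance lexicographically, which does not affect $L$. Enumerate the functions $\mathrm{ReLU}(\langle a,x\rangle+b)$ with rational $a,b$ as $\phi_1,\phi_2,\dots$, and put $M_t(\vartheta)=\mathbb E_\vartheta\phi_t(X)$.

These numbers determine all one-dimensional projections of $X$, and hence its law. By Theorem 3.1(c), the Borel map $\vartheta\mapsto(M_t)_{t\ge1}$ is injective. An injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995, Theorem 15.1). So the Bayes label of $X_1$ is a measurable function of $(X_1,M_1,M_2,\dots)$.

Under the joint law with $\vartheta\sim\Pi$, its one-hot encoding can be approximated in probability by a continuous function of finitely many of these variables. ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets (Leshno et al., 1993). After scaling up the output, we obtain an integer $m$ and such a network $g$ with
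$$\mathbb E\big[1-\mathrm{Softmax}\big(g(X_1,M_1,\dots,M_m)\big)_{z_1}\big]\le\int R^*d\Pi+\varepsilon/8.$$

Let the first FC layer compute $\phi_1,\dots,\phi_m$, the second attention layer average them, and the second FC layer compute $g$. This fixes $D$ and $K$. The averages converge almost surely to $M_1,\dots,M_m$. By dominated convergence, this Transformer has expected loss at most $\int R^*d\Pi+\varepsilon/4$ for all large $N$.

For fixed $N$, the loss is bounded and continuous on a compact parameter set, so the uniform strong law of large numbers applies. For all large $n$, the expected loss of $\hat\theta$ is therefore at most $\int R^*d\Pi+\varepsilon/2$.

By Lemma 2.3, the excess on each instance is at least $-\sqrt{k\log k/N}$. Its mean absolute value is thus at most $\varepsilon/2+2\sqrt{k\log k/N}$, which is at most $\varepsilon$ for large $N$. ∎

### B.6 Proofs of the Lower Bounds

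**Proof of Lemma 2.3.** Given the samples, the labels are independent. For fixed $\pi$, the loss is then an average of independent $[0,1]$ variables, with conditional mean at least
$$\frac1N\sum_i\Big(1-\max_j\mathbb P(z_i=j\mid X_i)\Big).$$
This quantity has expectation $R^*$. By Hoeffding's maximal inequality, minimizing over $k!$ permutations lowers the expectation by at most $\sqrt{\log(k!)/(2N)}$. ∎

**Proof of Proposition 2.4.** Let $e=(\mu_2^*-\mu_1^*)/\Delta$ and $0<\varepsilon\le1/\Delta$. Put $b=\Delta/2+\varepsilon$ and $p=e^{-b^2/2}/(3b^2)$. Let $F$ give mass $1-p$ to $0$ and mass $p/4$ to each of the four points
$$\pm(\Delta/2+\varepsilon)e,\qquad\pm(\Delta/2-3\varepsilon)e .$$
With $t=\langle a,e\rangle$, its moment generating function is at most $1+p(\cosh bt-1)$. For $|t|\le1$ the second term is at most $pb^2e^bt^2/2\le t^2/2$. For $|t|\ge1$ it is at most $e^{t^2/2}/3\le e^{t^2/2}-1$. So $F$ is $1$-sub-Gaussian.

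For all but finitely many $\varepsilon$, the $k$ translates of $F$ have disjoint supports, and then $R^*=0$.

Near the midpoint of $\mu_1^*$ and $\mu_2^*$ there are four collinear atoms, at offsets $-3\varepsilon,-\varepsilon,\varepsilon,3\varepsilon$, with labels $1,2,1,2$. A difference of two quadratics cannot alternate between nonnegative and negative values at four collinear points. So under every renumbering, a quadratic rule mislabels one of these atoms. Each has probability at least $\alpha p/4$, and the law of large numbers gives the claim. ∎

**Proof of Proposition 3.4.** Since $\Theta$ grows as $\Delta$ decreases, take $\Delta^2=4\log(k/2)$. Let $v_1,\dots,v_k$ be a centered regular simplex with edge length $\Delta$.

Put $t=\Delta\|a\|/\sqrt2$. Then $\sum_j\langle a,v_j\rangle=0$ and $\sum_j\langle a,v_j\rangle^2\le t^2$. Since $(e^x-1-x)/x^2$ is increasing,
$$\frac1k\sum_je^{\langle a,v_j\rangle}\le1+\frac{e^t-1-t}{k}.$$
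For $t\le\Delta$ and large $k$, the last term is at most $t^2e^\Delta/(2k)\le t^2/\Delta^2$. For $t\ge\Delta$ it is at most
$$e^{\Delta^2/4+t^2/\Delta^2}/k=\tfrac12e^{t^2/\Delta^2}\le e^{t^2/\Delta^2}-1 .$$
As $t^2/\Delta^2=\|a\|^2/2$, the uniform law on the simplex is $1$-sub-Gaussian.

Choose a rotated copy $v_1',\dots,v_k'$ such that the $k^2$ sums $v_j+v_l'$ are distinct. Let $X=v_z+v'_{z'}$ with $z,z'$ independent and uniform. One instance treats $z$ as the label and $v'_{z'}$ as the noise, and the other exchanges their roles. Both lie in $\Theta$, and both have Bayes error zero.

For any output $A$,
$$L(A,z)+L(A,z')\ge\min_\pi\frac1N\sum_i\mathbb 1\{z_i\ne\pi(z_i')\}.$$
The right side converges almost surely to $1-1/k$, which proves the claim. ∎
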